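# Binary Local Information Privacy with Bounded Prior: A Short Optimality Proof and Its Exact Range of Validity

Claude

*Autonomous unpublished manuscript*

***Abstract*—Jiang, Li and Tandon give a closed-form mechanism for minimizing the mean square error of one bit under bounded-prior local information privacy (BP-LIP). We solve their problem, with binary input and output, by a short self-contained argument. If a mechanism is described by how far its two outputs move the curator's belief, the private mechanisms fill a rectangle. When the curator uses the true prior, the error is a constant minus the product of the two coordinates, so a corner is optimal. A mismatched prior adds only the maximization of a parabola.**

The argument shows that the published theorem is false as printed: its mechanism can violate BP-LIP, and it can be suboptimal under a mismatched prior. We prove the theorem for exactly those parameters where it holds, and find an optimal mechanism for all the others. The same description of the constraints proves the authors' binary conversion from BP-LIP to local differential privacy, unchanged, in a few lines.

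## I. Introduction

In local data collection, a user randomizes her data before sending it to an untrusted curator. Local differential privacy (LDP) restricts this randomization without reference to any prior. Local information privacy (LIP) instead limits the factor by which an output can change a given prior. Jiang, Li and Tandon [1] introduced BP-LIP, which imposes the LIP constraint for every prior in a range.

Their main result [1, Theorem 4] concerns a bit $X$ with $Pr(X=1)\in[a,b]$. It states that the mean square error (MSE) is minimized by flipping the inputs $0$ and $1$ with probabilities

$$q_0^\circ=\frac{b}{b-a+e^\epsilon},\qquad q_1^\circ=\frac{1-a}{b-a+e^\epsilon}, \tag{1}$$

for any true prior and any prior used by the curator, both in $[a,b]$. A small example shows that this statement needs a hypothesis.

**Example 1.** *Let $a=b=0.1$ and $e^\epsilon=2$, so that $q^\circ=(0.05,0.45)$. The output $1$ raises the probability of $X=1$ from $0.1$ to $0.55$. LIP permits only a factor of $2$, so $q^\circ$ is not feasible.*

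The proof in [1] argues term by term that both flip probabilities should be small, and then solves two of the privacy constraints with equality. It does not check the remaining constraints, and it holds the estimates fixed although they vary with the mechanism. The fixed-prior proof in [2] has four stages: monotonicity inside a region, symmetry, reduction to the boundary, and monotonicity along the boundary. The extended treatment in [3] assumes that the curator knows the true prior.

The closest general result is due to Acharya *et al.* [4, Theorem 2], extending Kairouz, Oh and Viswanath [5]. For a binary input with two separate likelihood-ratio bounds, they give one mechanism that maximizes every utility obeying the data processing inequality. After the constraints are rewritten by our Lemma 1, their mechanism is the $q^*$ below, and their theorem gives its optimality for a curator who uses the true prior. Our proof replaces that theorem by a one-line formula for the error. It also covers the mismatched priors allowed in [1], for which the data processing inequality fails (Section IV).

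Describing a channel by its posteriors is an established idea. It underlies Bayesian persuasion [6], including the case of differing priors [7], and it was applied to LIP in [8]. The variance decomposition of the error is used in [2]. For a fixed prior, conversions from LIP to LDP appear in [2], [9], and the interplay of the upper and lower LIP bounds is studied in [10]. Optimal binary mechanisms for the one-sided constraint with an uncertain prior are given in [11], in a high-privacy regime.

For binary input and output, we obtain the following.

(1) We reduce BP-LIP to two linear inequalities. They give the conversion to LDP in [1, Theorem 3] without its six-case appendix.

(2) We solve the MSE problem for every pair of priors, with no derivatives and no comparison theorem for channels. This gives necessary and sufficient conditions for the optimality of $q^\circ$.

(3) We show that a corrected pair $q^*$, which equals $q^\circ$ whenever $q^\circ$ is feasible, is optimal if the curator's prior is either correct or chosen by the minimax rule of [1].

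## II. Privacy Definitions

Throughout, $\epsilon>0$, $0\le a\le b\le 1$ and $X,Y\in\{0,1\}$. A mechanism is a pair $q=(q_0,q_1)$, where $q_0=Pr(Y=1|X=0)$ and $q_1=Pr(Y=0|X=1)$. Exchanging the output labels affects neither privacy nor the curator's estimate, so we assume

$$d:=1-q_0-q_1\ge 0.$$

**Definition 1.** *($\epsilon$-LDP) A mechanism satisfies $\epsilon$-LDP if $Pr(Y=y|X=x)\le e^\epsilon Pr(Y=y|X=x')$ for all $x,x',y$.*

**Definition 2.** *($\epsilon$-BP-LIP [1]) A mechanism satisfies $\epsilon$-BP-LIP if, for all $x,y$ and every prior $\pi=Pr(X=1)\in[a,b]$,*

$$e^{-\epsilon}Pr(Y=y|X=x)\le Pr_\pi(Y=y)\le e^{\epsilon}Pr(Y=y|X=x). \tag{2}$$

By Bayes' rule, (2) bounds the ratio of prior to posterior. As in [1], this form is also used at $\pi\in\{0,1\}$. Define the positive constants

$$k=e^\epsilon-1,\qquad \alpha=\max\{b,\;1-e^\epsilon a\},\qquad \beta=\max\{1-a,\;1-e^\epsilon(1-b)\}.$$

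**Lemma 1.** *A mechanism satisfies $\epsilon$-BP-LIP if and only if*

$$kq_0\ge\alpha d\quad\text{and}\quad kq_1\ge\beta d. \tag{3}$$

*Proof.* The output $1$ has likelihoods $q_0$ and $q_0+d$, and its probability $q_0+\pi d$ lies between them. For this output, (2) therefore requires only

$$q_0+\pi d\le e^\epsilon q_0\quad\text{and}\quad q_0+d\le e^\epsilon(q_0+\pi d).$$

These say that $kq_0\ge\pi d$ and $kq_0\ge(1-e^\epsilon\pi)d$. They are strongest at $\pi=b$ and $\pi=a$, respectively. For the output $0$, replace $q_0$ by $q_1$ and $\pi$ by $1-\pi$. □

Both inequalities in (3) are equalities for the mechanism

$$q_0^*=\frac{\alpha}{\alpha+\beta+k},\qquad q_1^*=\frac{\beta}{\alpha+\beta+k}. \tag{4}$$

The relationship with LDP in [1, Theorem 3] follows at once.

**Theorem 1.** *In the binary model, $\epsilon$-BP-LIP implies $\epsilon'$-LDP with $e^{\epsilon'}=1+k/\min\{\alpha,\beta\}$, and no smaller $\epsilon'$ is valid. Explicitly,*

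$$e^{\epsilon'}=\begin{cases}
\dfrac{1-a}{e^{-\epsilon}-a}, & a+b\le1,\ \ e^\epsilon a\le 1-b,\\[2mm]
\dfrac{e^\epsilon+b-1}{b}, & a+b\le1,\ \ e^\epsilon a> 1-b,\\[2mm]
\dfrac{b}{e^{-\epsilon}-1+b}, & a+b>1,\ \ e^\epsilon(1-b)\le a,\\[2mm]
\dfrac{e^\epsilon-a}{1-a}, & a+b>1,\ \ e^\epsilon(1-b)> a.
\end{cases}$$

*Proof.* By (3), $q_0+d\le(1+k/\alpha)q_0$ and $q_1+d\le(1+k/\beta)q_1$, with equality at $q^*$. This proves the first statement. If $a+b\le1$, then $\alpha\le1-a\le\beta$. Otherwise $\beta\le b\le\alpha$. Substituting the two possible values of $\alpha$, or of $\beta$, gives the four expressions. □

## III. Privacy-Preserving Data Collection Model

### A. System and Threat Model

The user's bit has true prior $p\in[a,b]$. The curator knows the mechanism, adopts a prior $m\in[a,b]$, and estimates $X$ by $\hat X=E_m[X|Y]$. Subscripts indicate the prior under which an expectation is taken. In [1], $p$ and $m$ are written $P_1$ and $\bar P_1$. The curator is untrusted, so a mechanism is *feasible* when it satisfies $\epsilon$-BP-LIP.

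### B. Problem Formulation

For given $p$ and $m$, the problem of [1, Eq. (7)] is

$$\min_q\ \mathcal E(q;p,m)=E_p[(X-\hat X)^2]\quad\text{s.t. } q \text{ satisfies } \epsilon\text{-BP-LIP}. \tag{5}$$

If $m\in\{0,1\}$, every feasible mechanism gives $\hat X\equiv m$, so all of them are optimal. For $0<m<1$, put

$$v=m(1-m),\qquad \delta=p-m,\qquad c=v+2(1-2m)\delta,$$

$$s^*=\frac{v}{1-m+\beta/k},\qquad t^*=\frac{v}{m+\alpha/k}.$$

### C. Main Results

**Theorem 2.** *Consider problem (5) with $p,m\in[a,b]$ and $0<m<1$.*

*(i) The pair $q^\circ$ is feasible if and only if*

$$e^\epsilon a\ge1-b\quad\text{and}\quad e^\epsilon(1-b)\ge a, \tag{6}$$

*and in that case $q^\circ=q^*$.*

*(ii) If $p=m$, then $q^*$ is the unique optimum, up to the output labels.*

*(iii) In general, $q^*$ is optimal if and only if*

$$c+\delta(s^*-t^*)\ge\max\{\delta t^*,\,-\delta s^*\}. \tag{7}$$

*Consequently, $q^\circ$ solves (5) if and only if (6) and (7) both hold.*

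*Proof.* (i) The pair $q^\circ$ satisfies $kq_0=bd$ and $kq_1=(1-a)d$, with $d>0$. By Lemma 1, it is feasible exactly when $\alpha=b$ and $\beta=1-a$. This is (6), and then (4) equals (1).

(ii) For $d>0$, Bayes' rule gives $\hat X=m-s$ on $\{Y=0\}$ and $\hat X=m+t$ on $\{Y=1\}$, where

$$s=\frac{v}{1-m+q_1/d},\qquad t=\frac{v}{m+q_0/d}. \tag{8}$$

Any two nonnegative ratios $q_0/d$ and $q_1/d$ determine a unique mechanism, since $q_0+q_1+d=1$. By Lemma 1, the feasible mechanisms with $d>0$ thus correspond one-to-one to the points of the rectangle

$$0<s\le s^*,\qquad 0<t\le t^*,$$

with $q^*$ at the corner $(s^*,t^*)$. Mechanisms with $d=0$ have $s=t=0$.

Let $Z=\hat X-m$. Its values are $-s$ and $t$, so

$$Z^2=(t-s)Z+st. \tag{9}$$

Since $Z=E_m[X-m|Y]$, we have

$$E_m[Z]=0,\qquad E_m[(X-m)Z]=E_m[Z^2]=st. \tag{10}$$

For $p=m$ this gives

$$\mathcal E=E_m[(X-m-Z)^2]=v-st,$$

which is smallest at the corner and only there.

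(iii) The function $E[Z|X]$ is affine in the bit $X$ and does not depend on the law of $X$. By (10), it equals $(st/v)(X-m)$. Write $\mathcal E_0=E_p[(X-m)^2]=v+(1-2m)\delta$, so that $c=2\mathcal E_0-v$. Expanding the square under $p$ and using (9),

$$\mathcal E=\mathcal E_0-2\frac{st}{v}\mathcal E_0+(t-s)\frac{st}{v}\delta+st=\mathcal E_0-\frac{G}{v},\qquad G:=st\,(c+\delta s-\delta t). \tag{11}$$

We may maximize $G$ over the closed rectangle, because the added points have $G=0$, a value attained when $d=0$.

If $\delta=0$, then (7) holds and (ii) applies. Suppose $\delta>0$. Wherever $G>0$, raising $s$ raises $G$. Since also $G(s^*,0)=0$, the maximum is attained on the edge $s=s^*$. On this edge $G$ is a strictly concave parabola in $t$, with vertex

$$\hat t=\frac{c+\delta s^*}{2\delta}.$$

The corner is therefore optimal exactly when $\hat t\ge t^*$, which is (7). For $\delta<0$, exchange $s$ with $t$ and replace $\delta$ by $-\delta$. □

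The proof also gives the optimum when (7) fails. For $\delta>0$ it is $(s,t)=(s^*,\hat t)$. For $\delta<0$ it is $(\hat s,t^*)$, where $\hat s=(c+|\delta|t^*)/(2|\delta|)$. The flip probabilities are then recovered from (8). If the relevant vertex is not positive, an output independent of $X$ is optimal.

Condition (6) holds for every $\epsilon$ when $a+b=1$. For a fixed prior $a=b$, it reads $\min\{a,1-a\}\ge1/(1+e^\epsilon)$; we claim no novelty for this special case. Condition (7) can fail only if the curator overestimates the probability of one input by more than a factor of two.

**Corollary 1.** *If $m\le 2p$ and $1-m\le2(1-p)$, then $q^*$ solves (5). In particular, if $b\le2a$ and $1-a\le2(1-b)$, then $q^*$ is optimal for all $p,m\in[a,b]$ simultaneously.*

*Proof.* We may assume $0<m<1$. Then $0<s^*\le m$ and $0<t^*\le1-m$. For $\delta\ge0$,

$$c+\delta(s^*-2t^*)\ge c-2\delta(1-m)=m\,[2(1-p)-(1-m)]\ge0.$$

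For $\delta\le0$,

$$c+\delta(2s^*-t^*)\ge c+2\delta m=(1-m)(2p-m)\ge0.$$

In both cases (7) holds. □

In [1, Eq. (8)], the curator chooses $m$ to minimize the worst-case error over $p$. Under this rule, $q^*$ is optimal with no restriction on $[a,b]$.

**Corollary 2.** *Among feasible binary mechanisms, $q^*$ minimizes $\min_{m\in[a,b]}\max_{p\in[a,b]}\mathcal E(q;p,m)$.*

*Proof.* The error $\mathcal E(q^*;p,m)$ is affine in $p$. Its slope $\sigma(m)$ is continuous in $m$, because all likelihoods of $q^*$ are positive. Take $m_0=a$ if $\sigma(a)\le0$. Otherwise take $m_0=b$ if $\sigma(b)\ge0$, and a zero of $\sigma$ if not. In each case $p=m_0$ maximizes $\mathcal E(q^*;p,m_0)$. Hence, for every feasible $q$ and every $m\in[a,b]$,

$$\max_p\mathcal E(q^*;p,m_0)=\mathcal E(q^*;m_0,m_0)\le\mathcal E(q;m_0,m_0)\le\mathcal E(q;m_0,m)\le\max_p\mathcal E(q;p,m).$$

The first inequality is Theorem 2(ii), or is trivial if $m_0\in\{0,1\}$. The second holds because the conditional mean minimizes the MSE. □

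## IV. Numerical Examples

All three examples use $e^\epsilon=2$.

**Both conditions hold:** For $[a,b]=[0.4,0.6]$, we have $q^\circ=q^*=(3/11,3/11)$. By Corollary 1, this pair is optimal for all $p,m\in[a,b]$, as [1] asserts.

**Condition (6) fails:** In Example 1, $\alpha=0.8$ and $\beta=0.9$. The optimum is $q^*=(8/27,1/3)$.

**Condition (7) fails:** Let $[a,b]=[0,1]$ and $m=0.1$. Then $q^\circ=q^*=(1/3,1/3)$, and the output $1$ yields the estimate $2/11$. At $p=0$, the error is at least

$$\frac13\left(\frac{2}{11}\right)^2=\frac4{363}>\frac1{100}.$$

An output independent of $X$ gives $\hat X\equiv0.1$ and error exactly $1/100$. Discarding the output thus lowers the error, so the mismatched MSE does not obey the data processing inequality. By (7), $q^\circ$ is optimal here exactly when $p\ge149/3371\approx0.044$.

Since $q^\circ$ is the unique optimum at $p=m=0.1$, no single mechanism is optimal for all $p,m\in[0,1]$. The restriction on the mismatch therefore cannot be removed by changing formula (1).

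## V. Conclusion

For binary input and output, BP-LIP amounts to two linear inequalities. They give the tight conversion to LDP, and they turn MSE minimization into a problem on a rectangle. For $0<m<1$, the mechanism of [1] is optimal exactly under (6) and (7). The corrected mechanism (4) is always feasible, and it is optimal when the curator's prior is correct, overestimates neither input probability by more than a factor of two, or is chosen by the minimax rule.
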